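\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pend}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Proj}{\operatorname{Proj}}

\title{The Oracle Complexity of H\"older Smooth Function-constrained Convex Optimization: A Parameter-free Method and a Matching Randomized Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

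\begin{abstract}
We determine how many function and gradient evaluations are needed to solve a convex program with H\"older smooth function constraints when the optimal value is unknown. Let $\rho\in[0,1]$ and $M$ be the H\"older exponent and constant, $D$ the diameter of the domain, and $K=MD^{1+\rho}/\eps$. The parameter-free method of Deng, Lan and Lin exceeds the unconstrained complexity $K^{2/(1+3\rho)}$ by a factor $\min\{\mu\log\mu,\log(1/\eps)\}$, where $\mu$ bounds the Lagrange multipliers. We give a deterministic parameter-free method that reduces this factor to $(\log\log\log\mu)^{2\rho/(1+3\rho)}$ for all $\rho$ simultaneously, whenever $\mu\le 2^K$. If no multiplier exists, the bound holds with $\mu$ of order $1/\eps$. We then prove a matching lower bound for every $\rho$. It applies to randomized methods that know all the parameters, already for a linear objective and one constraint. For convex quadratically constrained quadratic programs, we remove the factor altogether, at the price of an additive $\Oc(\log^2(1/\eps))$ term.
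\end{abstract}

\section{Introduction}
We study the convex program
\begin{equation}\label{pb}
f^*=\min_{\bx\in\X} f(\bx)\quad\text{s.t.}\quad g_i(\bx)\le 0,\quad i\in[m],
\end{equation}
where $\X$ is a known compact convex set of diameter $D$. The convex functions $f$ and $g_i$ are accessed through a first-order oracle, and are H\"older smooth with unknown exponent $\rho\in[0,1]$ and unknown constant $M$. Neyman--Pearson classification and quadratically constrained quadratic programming (QCQP) are typical examples. We count the oracle calls needed to bring the objective gap and the constraint violation below $\eps$, and write
\[
K=\frac{MD^{1+\rho}}{\eps},\qquad \sigma=\frac{2}{1+3\rho}.
\]
Without function constraints, the complexity in high dimension is $\Theta(K^\sigma)$ \cite{NY,GN}. It is attained by methods that know neither $\rho$ nor $M$ \cite{Lan,NesU}, and recent methods adapt to unknown growth as well \cite{JTZ}.

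One approach to \eqref{pb} works with the Lagrangian. Zhang and Lan \cite{ZL} obtained the rate $\Oc(1/\sqrt\eps)$ for smooth problems, and Zoll and Grimmer \cite{ZG} extended their method to H\"older smooth components. Both bounds involve smoothness constants weighted by an optimal multiplier $\lambda^*$, so they grow polynomially with $\|\lambda^*\|_1$. The same is true of the penalty method of Lin and Zhang \cite{LZ}, which adapts to unknown multipliers under quadratic growth. For Lipschitz problems, the switching subgradient method \cite{Polyak} avoids multipliers, but it is not accelerated.

A second approach finds $f^*$ as the root of a value function and solves a minimax problem at each trial level \cite{LNN,NesBook,LNS,ABDFR}. Bisection loses a factor $\log(1/\eps)$; see \cite{ZCXZ}. The best bound we know for general H\"older smooth problems is due to Deng, Lan and Lin \cite{DLL}. If $f^*$ is given, their accelerated Polyak minorant method (APMM) needs $\Oc(K^\sigma)$ calls. If not, their main theorem \cite[Theorem~4.2]{DLL} gives a parameter-free secant method whose bound is larger by the factor
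\begin{equation}\label{eq:old}
\min\big\{(1+\|\lambda^*\|_1)\log(1+\|\lambda^*\|_1),\ \log(1/\eps)\big\}.
\end{equation}
This leaves open how much of \eqref{eq:old} is necessary, how the answer depends on $\rho$, and whether randomization helps.

\subsection{Contributions}
Let $\mu$ bound the smaller of $\|\lambda^*\|_1$ and a quantity of order $1/\eps$, as made precise in \eqref{eq:mu}. We show that for $\mu_0\le\mu\le2^K$, with $\mu_0$ an absolute constant, the deterministic and the randomized oracle complexities of \eqref{pb} are both
\begin{equation}\label{eq:main}
\Theta\Big(K^{\frac{2}{1+3\rho}}\,(\log\log\log\mu)^{\frac{2\rho}{1+3\rho}}\Big).
\end{equation}
For any fixed instance, the condition $\mu\le 2^K$ can be met once $\eps$ is small.

First, we give a method that attains \eqref{eq:main} for every $\rho$, with a constant depending only on $\rho$. Its inputs are a starting point and the stopping tolerance. It needs no constraint qualification and returns a certificate of accuracy. The main new ingredient is a search that treats many trial levels together, so that each oracle call is shared among them.

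Second, we prove the lower bound in \eqref{eq:main} for all randomized methods that query in $\X$, without any linear span assumption. Thus, for every $\rho>0$, problem \eqref{pb} is strictly harder when $f^*$ is unknown than when it is given.

Third, we show that convex QCQPs escape the lower bound. They can be solved with $\Oc(\sqrt K)$ calls plus a term of order $\log^2(1/\eps)$, regardless of the multipliers. Table~\ref{tab} compares these results with earlier ones.

\begin{table}[h]
\centering\small
\caption{The factor by which each bound exceeds $K^\sigma$, omitting lower-order terms.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Functions & Known in advance & Factor\\
\midrule
Primal-dual \cite{ZL,ZG} & smooth; H\"older & weighted smoothness & polynomial in $\|\lambda^*\|_1$\\
Bisection \cite{ZCXZ} & Lipschitz or smooth & $M$, $D$, $\rho$ & $\log(1/\eps)$\\
APMM \cite{DLL} & H\"older & $f^*$ & $1$\\
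Secant \cite{DLL} & H\"older & nothing & \eqref{eq:old}\\
Theorem~\ref{thm:upper} & H\"older & nothing & $(\log\log\log\mu)^{\rho\sigma}$\\
Theorem~\ref{thm:qcqp} & quadratic & nothing & $1$\\
Theorem~\ref{thm:lower} (lower bound) & H\"older & $M$, $D$, $\rho$, $\mu$ & $(\log\log\log\mu)^{\rho\sigma}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries}
The norm $\|\cdot\|$ is Euclidean, $\log$ has base two, and $\ln$ is the natural logarithm. In theorems and proofs, $\Oc(\cdot)$ hides absolute constants only. An oracle call at a point of $\X$ returns the values and (sub)gradients of $f,g_1,\dots,g_m$. As in \cite{DLL}, subproblems built from known linearizations are solved exactly and cost no calls.

Let $\ell_\phi(\bx,\bz)=\phi(\bz)+\langle\phi'(\bz),\bx-\bz\rangle$. We assume that \eqref{pb} is feasible, that $K\ge1$, and that each $\phi\in\{f,g_1,\dots,g_m\}$ satisfies
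\begin{equation}\label{eq:holder}
0\le\phi(\bx)-\ell_\phi(\bx,\bz)\le\frac{M}{1+\rho}\|\bx-\bz\|^{1+\rho},\qquad \bx,\bz\in\X .
\end{equation}
Following \cite{DLL}, we set
\[
v(\bx,\eta)=\max\{f(\bx)-\eta,\ \max_i g_i(\bx)\},\qquad
v_\ell(\bx,\bz,\eta)=\max\{\ell_f(\bx,\bz)-\eta,\ \max_i\ell_{g_i}(\bx,\bz)\}.
\]
The function $v$ is jointly convex and nonincreasing in $\eta$. A point $\bx\in\X$ is \emph{$\eps$-optimal} if $v(\bx,f^*)\le\eps$.

A \emph{multiplier} is a vector $\lambda^*\ge0$ with $f^*\le f+\sum_i\lambda_i^*g_i$ on $\X$. We put $\|\lambda^*\|_1=\infty$ if there is none. Given a starting point $\bx^0\in\X$, let $\Delta=\|f'(\bx^0)\|D+MD^{1+\rho}$, and fix any
\begin{equation}\label{eq:mu}
\mu\ge16+\min\{\|\lambda^*\|_1,\ \Delta/\eps\},\qquad\text{with}\quad \Lambda=\log\log\log\mu\ge1 .
\end{equation}

\subsection{Paper Structure}
Section~\ref{sec:search} describes the search over a finite list of levels. Section~\ref{sec:root} builds the parameter-free method from it and treats QCQPs. Section~\ref{sec:lower} states the lower bound. Complete proofs are in the appendices.

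\section{The Shared Level Search}\label{sec:search}
We are given levels $\eta_1<\dots<\eta_n$ with $n=2^T$, a radius $R>0$ and a budget $N$. The aim is to find adjacent levels such that the lower one is certified to lie below $f^*$ and the upper one admits a point where $v$ is small.

At a single level, the accelerated prox-level method \cite{Lan,DLL} keeps a prox point, obtained by projecting $\bx^0$ onto a restricted-memory localizer \cite{BTN}, and a running average. Prox points of all levels can be updated from the same oracle call. Averages are expensive, because each needs its own query point. We therefore keep one prox point per level, and let groups of levels share an average.

Level $i$ is either \emph{live} or \emph{dead}. It has a prox point $\bx_i$, a \emph{score} $p_i$ that records the progress of its average, and a weight
\[
w_i=\exp(-p_i-Tq_i)\ \text{ if live},\qquad w_i=0\ \text{ if dead},\qquad\text{where } q_i=\|\bx_i-\bx^0\|^2/R^2 .
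\]
Write $W_c=\sum_{i\le c}w_i$, $W=W_n$ and $\delta=R/\sqrt N$. An \emph{average} is a point $\by\in\X$ together with a step counter $k$. The basic operation is the probe in Algorithm~\ref{alg:probe}, which uses a \emph{pivot} level $c$. A serious probe advances an average for the levels from $c$ upward. A null probe reduces the total weight of the levels up to $c$.

\begin{algorithm}[h]\small
\caption{Probe of the average $(\by,k)$ with pivot $c$}\label{alg:probe}
Set $\hat\bx=\sum_{i\le c}w_i\bx_i/W_c$, $\alpha=2/(k+2)$ and $\bz=(1-\alpha)\by+\alpha\hat\bx$\;
Call the oracle at $\bz$ and let $C_i=\{\bx\in\X: v_\ell(\bx,\bz,\eta_i)\le0\}$\;
\For{each live $i\le c$}{
Let $S_i=\{\bx\in C_i:\langle\bx_i-\bx^0,\bx-\bx_i\rangle\ge0\}$\;
If $S_i=\emptyset$, declare $i$ dead; otherwise set $\bx_i\leftarrow\Proj_{S_i}(\bx^0)$\;
If $\|\bx_i-\bx^0\|>R$, stop the entire search and report \textsc{Radius}\;}
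\lIf{$\dist(\hat\bx,C_c)\le\delta$}{$\by\leftarrow(1-\alpha)\by+\alpha\Proj_{C_c}(\hat\bx)$, $k\leftarrow k+1$ (\emph{serious} probe)}
\lElse{leave $(\by,k)$ unchanged (\emph{null} probe)}
\end{algorithm}

The levels are partitioned into consecutive intervals $I_1<I_2<\cdots$, called \emph{groups}. The levels of $I_j$ share an average and a score $p(I_j)$. The group also has an integer \emph{surplus} $s_j\ge0$, which counts work not yet credited to its score. We put $d_j=p(I_j)-p(I_{j-1})$, with $p(I_0)=-1$. To \emph{extend} a group means to probe its average, with the current pivot, until
\[
b=\lceil N/(T\log T)\rceil
\]
serious probes have occurred. Algorithm~\ref{alg:search} takes the weighted median as pivot, and merges groups so that only $\Oc(\log T)$ of them must be extended at a time.

\begin{algorithm}[h]\small
\caption{Shared level search}\label{alg:search}
\KwIn{$\bx^0$, levels $\eta_1<\dots<\eta_n$ with $n=2^T$, radius $R$, budget $N$}
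Make all levels live, with $\bx_i=\bx^0$ and $p_i=0$; form one group with average $(\bx^0,0)$ and surplus $0$\;
\While{$W\ge \exp(-2T)$}{
Start a \emph{round}: set $\bar W=W$ and $c=\min\{i:W_i\ge\bar W/2\}$\;
\eIf{some adjacent groups $I_j,I_{j+1}$ satisfy $\min I_j\ge c$ and $d_{j+1}\le2d_j$}{
\lIf{$s_j<d_{j+1}$}{(\emph{catch-up}) extend $I_j$, then add $1$ to $s_j$}
\lElse{(\emph{merge}) unite the two groups, with the average of $I_j$, score $p(I_{j+1})$ and surplus $s_j-d_{j+1}$}
}{
(\emph{advance}) If $c$ is not first in its group, split off the part from $c$ onward, giving it a copy of the average and surplus $0$\;
Extend every group with $\min I_j\ge c$, then add $1$ to $p_i$ for all $i\ge c$\;}
If $W_c<\bar W/4$ just before any probe, \emph{abort} the round at that moment: undo its changes to groups and averages, but keep the new prox points and dead levels\;
}
\KwOut{the largest dead index $i$ ($0$ if none) and, if $i<n$, the average $\by$ of the group containing $i+1$}
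\end{algorithm}

\begin{theorem}\label{thm:search}
Let $T\ge2$ and $N\ge T^2$ be integers. Algorithm~\ref{alg:search} stops after $\Oc(N)$ oracle calls, and reports \textsc{Radius} only if $R<D$. Otherwise its output satisfies $\eta_i<f^*$ if $i\ge1$, and
\begin{equation}\label{eq:search}
v(\by,\eta_{i+1})\le 2MR^{1+\rho}(\log T)^\rho N^{-1/\sigma}\qquad\text{if } i<n .
\end{equation}
\end{theorem}

\begin{remark}
Compared with the rate for a single level, handling $n$ levels loses only $(\log\log n)^\rho$ in accuracy. The weights and the median pivot are adapted from prediction with sleeping experts \cite{FSSW} and noisy binary search \cite{KK}. The merging rule and its amortized analysis follow the idea of the logarithmic method for data structures \cite{BS}.
\end{remark}

\section{Root-finding Based on the Shared Level Search}\label{sec:root}

\subsection{A parameter-free method}
Algorithm~\ref{alg:outer} maintains a lower bound $\eta\le f^*$, a point $\bx$, and the residual $u=v(\bx,\eta)$, which certifies that $\bx$ is $u$-optimal. It places levels above $\eta$ on a geometric grid. Since $f^*-\eta\le\mu u$, about $\log\mu$ levels suffice, which explains the triple logarithm. The radius, the budget and the number of levels are all found adaptively. There are two rules, A and B, for the number of levels.

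\begin{algorithm}[h]\small
\caption{Shared level method}\label{alg:outer}
\KwIn{$\bx^0\in\X$, $\eps>0$}
Let $\bx$ and $\eta$ be a minimizer and the value of $\min\{\ell_f(\bx,\bx^0):\bx\in\X,\ \ell_{g_i}(\bx,\bx^0)\le0,\ i\in[m]\}$\;
Set $u=v(\bx,\eta)$, $R=\|\bx-\bx^0\|$, $N=4$, $T=2$\;
\While{$u>\eps$}{
Under rule B, set $T=\log N$\;
Run Algorithm~\ref{alg:search} with levels $\eta_j=\eta+2^{j-3}u$, $j\in[2^T]$, radius $R$ and budget $N+T^2$\;
\lIf{it reports \textsc{Radius}}{$R\leftarrow2R$ (\emph{radius pass})}
\lElseIf{$i=2^T$}{$T\leftarrow T^2$ under rule A, $N\leftarrow2N$ under rule B (\emph{range pass})}
\lElseIf{$v(\by,\eta_{i+1})>u/4$}{$N\leftarrow2N$ (\emph{accuracy pass})}
\Else{(\emph{progress pass}) If $i=0$, set $\bx\leftarrow\by$; otherwise set $\bx\leftarrow(\bx+\by)/2$ and $\eta\leftarrow\eta_i$\;
$u\leftarrow v(\bx,\eta)$\;}
}
\KwOut{$\bx$ and $\eta$}
\end{algorithm}

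\begin{theorem}\label{thm:upper}
Under either rule, any output of Algorithm~\ref{alg:outer} satisfies $\eta\le f^*$ and $v(\bx,\eta)\le\eps$, so $\bx$ is $\eps$-optimal. The number of oracle calls is bounded as follows.
\begin{enumerate}
\item If $\rho>0$, rule A uses $\Oc\big(\rho^{-1}(K\Lambda^\rho)^\sigma+(\log\log\mu)^5\big)$ calls.
\item If $\rho=0$, rule B uses $\Oc\big(K^2+\log\mu\cdot\log(2K)\big)$ calls.
\item If $\mu$ is known and rule A starts from $T=\lceil2\log\log\mu\rceil$, it uses $\Oc\big((K\Lambda^\rho)^\sigma+(\log\log\mu)^5\big)$ calls for every $\rho\in[0,1]$.
\end{enumerate}
\end{theorem}

When $\mu\le2^K$, we have $(\log\log\mu)^5=\Oc(\sqrt K)$ and $\log\mu\cdot\log(2K)=\Oc(K^2)$. The additive terms are then absorbed, which gives the following.

\begin{corollary}\label{cor:free}
Run rules A and B with alternating oracle calls, and stop when either stops. This method uses none of $\rho,M,D,\mu,f^*$. If $\mu\le2^K$, it finds an $\eps$-optimal point within $C_\rho(K\Lambda^\rho)^\sigma$ calls, where $C_\rho$ depends only on $\rho\in[0,1]$.
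\end{corollary}

\begin{remark}
The projections have the same form as those in \cite{DLL}, but each oracle call is followed by up to $2^T+1$ of them. Here $T\le4(\log\log\mu)^2$ under rule A, and $2^T=N$ under rule B. Our improvement concerns oracle calls, and we make no claim about running time.
\end{remark}

\subsection{Convex QCQPs}
The factor $(\log T)^\rho$ in \eqref{eq:search} arises because different averages need different queries. For quadratic functions, the answers to all these queries can be interpolated from two calls.

\begin{theorem}\label{thm:qcqp}
Suppose $f,g_1,\dots,g_m$ are convex quadratics satisfying \eqref{eq:holder} with $\rho=1$. A parameter-free variant of Algorithm~\ref{alg:outer} finds an $\eps$-optimal point with $\Oc(\sqrt K+\log\mu\cdot\log(2K))$ oracle calls.
\end{theorem}

\section{A Lower Bound for Randomized Methods}\label{sec:lower}
A randomized method chooses each query in $\X$, and its output in $\X$, as a measurable function of a random seed and the earlier answers. It may know $\X$, $f$ and all the parameters.

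\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\mu_0>0$ with the following property. Let $\rho\in[0,1]$, $M,D,\eps>0$, $\mu_0\le\mu\le2^K$ and $\Lambda=\log\log\log\mu$. There exist a finite-dimensional compact convex set $\X$ of diameter $D$ and a linear $f$ with $\|f'\|D\le\mu\eps$ such that, for every randomized method making at most $c_0(K\Lambda^\rho)^\sigma$ calls, there is a single convex constraint $g$ for which:
\begin{enumerate}
\item $g$ satisfies \eqref{eq:holder} and Slater's condition, and the problem has a multiplier $\lambda^*\le\mu-16$;
\item the method returns an $\eps$-optimal point with probability less than $1/10$.
\end{enumerate}
\end{theorem}

Together with part 3 of Theorem~\ref{thm:upper}, this proves \eqref{eq:main} with absolute constants. Taking $\mu=K$ also shows that the factor $(\log\log\log K)^{\rho\sigma}$ is necessary over problems with $\Delta\le 2MD^{1+\rho}$. So both branches of \eqref{eq:old} are replaced by sharp ones.

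\paragraph{Idea of the construction.}
As in lower bounds without constraints \cite{NY,GN,WWSMS,DG}, $g$ is a smoothed maximum of affine pieces with hidden directions. We arrange these pieces in many chains, attached to nested intervals of $J\approx\Lambda/2$ different lengths. Completing a chain lets the method skip the rest of its interval if the interval carries a random mark. At every scale, this yields expected progress only $\Oc(1/J)$ times that of an ordinary chain. A similar obstruction is known for restarts of Las Vegas algorithms \cite{LSZ}. Two further devices are needed. The objective makes a skip too expensive unless the interval, or one above it, is marked. Random slopes prevent a single query from advancing chains at many scales at once.

\section{Conclusions}
For H\"older smooth convex programs, not knowing the optimal value multiplies the oracle complexity by $(\log\log\log\mu)^{2\rho/(1+3\rho)}$. Randomization does not reduce this factor, and one parameter-free method attains it for every $\rho$. We have not determined the complexity for $\mu>2^K$, nor whether the constant in Corollary~\ref{cor:free} can be made uniform in $\rho$. Reducing the number of projections per oracle call is the main step toward a practical method.

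\appendix

\section{Proofs for Section~\ref{sec:search}}

\subsection{Properties of a probe}
\begin{proposition}\label{prop:probe}
Let $N\ge T^2$. As long as \textsc{Radius} is not reported, the following hold.
\begin{enumerate}
\item Every dead level $i$ has $\eta_i<f^*$.
\item If an average has undergone $k\ge1$ serious probes, all with pivots at most $i$, then $v(\by,\eta_i)\le2M\delta^{1+\rho}k^{-\rho}$.
\item No probe increases a weight, and a null probe multiplies $W_c$ by at most $1-T/(8N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part 1. Let $\eta_i\ge f^*$ and let $\bx^*$ solve \eqref{pb}. Then $\bx^*\in C_i$ at every probe. The inequality $\langle\bx_i-\bx^0,\bx^*-\bx_i\rangle\ge0$ holds initially. Whenever it holds, we have $\bx^*\in S_i$, and the optimality condition of the projection gives it for the new $\bx_i$. Hence $S_i$ is never empty.

Part 2. Let $v_k$ be the value of $v(\by,\eta_i)$ after the $k$th serious probe, which uses $\alpha=2/(k+1)$. The point $\bx^+=\Proj_{C_c}(\hat\bx)$ satisfies $v_\ell(\bx^+,\bz,\eta_i)\le0$, and the new average is within $\alpha\delta$ of $\bz$. By \eqref{eq:holder}, the convexity of $v_\ell(\cdot,\bz,\eta_i)$, and $v_\ell\le v$,
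\[
v_k\le(1-\alpha)v_{k-1}+\frac{M}{1+\rho}(\alpha\delta)^{1+\rho}.
\]
Since $2^\rho\le1+\rho$, this gives $k(k+1)v_k\le(k-1)kv_{k-1}+2M\delta^{1+\rho}k^{1-\rho}$. Summing yields $k(k+1)v_k\le2M\delta^{1+\rho}k^{2-\rho}$.

Part 3. Denote updated quantities by a superscript $+$, and consider the levels $i\le c$ that are live before the probe. If $i$ survives, then $\bx_i^+\in S_i$ gives
\[
\|\bx_i^+-\bx_i\|^2\le R^2(q_i^+-q_i).
\]
Put $\psi_i=\min\{1,T(q_i^+-q_i)\}$ if $i$ survives, and $\psi_i=1$ if it dies. In both cases $w_i^+\le(1-\psi_i/2)w_i$.

If none of these levels survives, then $W_c^+=0$. Otherwise, the new prox point of every survivor lies in $C_c$ and within $R$ of $\bx^0$. Treating $\psi_i<1$ and $\psi_i=1$ separately, we get
\[
\dist(\bx_i,C_c)\le R\big(\sqrt{\psi_i/T}+2\psi_i\big).
\]
Let $\Psi=\sum_{i\le c}w_i\psi_i/W_c$. For a null probe, convexity of the distance and concavity of the square root give
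\[
N^{-1/2}<\dist(\hat\bx,C_c)/R\le\sqrt{\Psi/T}+2\Psi .
\]
As $T\le\sqrt N$, this forces $\Psi\ge T/(4N)$. Finally, $W_c^+\le(1-\Psi/2)W_c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}
All prox points lie in $\X$, so \textsc{Radius} requires $R<D$. Scores never decrease, so no weight ever increases. Initially $W=2^T$.

\emph{Null probes.} Before every probe we have $W_c\ge\bar W/4\ge W/4$ and $W\ge\exp(-2T)/4$. By Proposition~\ref{prop:probe}, a null probe multiplies $W$ by at most $1-T/(32N)$. Since $\ln(4\cdot2^T\exp(2T))\le4T$, there are at most $1+128N$ null probes.

\emph{Advances and aborted rounds.} An aborted round lowers $W_c$ by at least $\bar W/4$. At the start of a round, the levels $i\ge c$ have total weight above $\bar W/2$, and a completed advance multiplies each of their weights by at most $\exp(-1)$. In both cases the round ends with $W\le3\bar W/4$. The number of such rounds, including a possible last round interrupted by \textsc{Radius}, is therefore at most
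\[
1+\frac{(2+\ln2)T}{\ln(4/3)}\le10T .
\]

An advance either creates a group with $d_j=1$ or raises one $d_j$ by one, and it leaves the other differences unchanged. A merge replaces $d_j,d_{j+1}$ by their sum. Hence $d_j\ge1$ and $\sum_jd_j\le11T$ throughout. When an advance begins, the differences $d_j$ of the groups with $\min I_j\ge c$ more than double from each group to the next. So each round counted above extends at most $2+\log(11T)$ groups.

\emph{Catch-ups.} Every operation preserves $0\le s_j\le2d_j$. Consider
\[
\Phi=\sum_j(3d_j\log d_j+s_j),\qquad 0\le\Phi\le33T\log(11T)+22T .
\]
A completed catch-up raises $\Phi$ by one. Advances and aborted rounds do not lower it. In a merge, put $a=d_j$ and $d=d_{j+1}\le2a$. The total surplus falls by $d+s_{j+1}\le3d$, while $\sum_j d_j\log d_j$ grows by
\[
a\log(1+d/a)+d\log(1+a/d)\ge d/2+d/2=d .
\]
So merges do not lower $\Phi$ either, and there are $\Oc(T\log T)$ completed catch-ups. Merges use no calls and are no more numerous than splits. Altogether there are $\Oc(bT\log T)=\Oc(N)$ serious probes, and the search terminates.

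\emph{Output.} Between rounds, the average of $I_j$ has undergone at least $b(p(I_j)+s_j)$ serious probes, all with pivots at most $\min I_j$. Indeed, only groups with $\min I_j\ge c$ are extended, a split only raises the first index of the new group and discards its surplus, and a merge preserves $\min I_j$ and $p(I_j)+s_j$.

If $i<n$, level $i+1$ is live at termination, with $w_{i+1}<\exp(-2T)$ and $q_{i+1}\le1$. Hence $p_{i+1}>T$, and its average has undergone at least $bT\ge N/\log T$ serious probes. Parts 1 and 2 of Proposition~\ref{prop:probe}, with $\delta=R/\sqrt N$, finish the proof. \qed

\section{Proofs for Section~\ref{sec:root}}

\subsection{Proof of Theorem~\ref{thm:upper}}
The initial linearized problem is a relaxation of \eqref{pb}. With \eqref{eq:holder}, this shows that initially
\[
0\le f^*-\eta\le\Delta,\qquad u\le MR^{1+\rho}.
\]
Afterwards $\eta$ only increases, and only to dead levels. So $\eta\le f^*$ throughout, which proves the first assertion. If a multiplier exists, then $f^*\le f(\bx)+\sum_i\lambda_i^*g_i(\bx)\le\eta+(1+\|\lambda^*\|_1)u$. Since $u>\eps$ in every pass, we always have $f^*-\eta\le\mu u$.

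Let $Z=MR^{1+\rho}/u$ at the start of a pass. Since $R\le2D$, we have $Z\le4K$, and initially $Z\ge1$. Each pass costs $\Oc(N+T^2)$ calls. We now examine the types of pass.

\emph{Progress and radius passes.} In a progress pass with $i=0$, we have $v(\by,\eta)\le v(\by,\eta_1)+u/4\le u/2$. If $i\ge1$, then $\eta_i=(\eta+\eta_{i+1})/2$, and joint convexity gives
\[
v\big((\bx+\by)/2,\eta_i\big)\le(u+u/4)/2=5u/8 .
\]
Thus each progress or radius pass, unless it is the last pass, multiplies $Z$ by at least $8/5$. Other passes leave $Z$ unchanged. There are therefore $\Oc(\log(2K))$ progress and radius passes. Since $\sigma\in[1/2,2]$, the sum of $Z^\sigma$ over them is $\Oc(K^\sigma)$.

\emph{Accuracy passes.} By \eqref{eq:search}, such a pass requires
\begin{equation}\label{eq:acc}
N<\big(8Z(\log T)^\rho\big)^\sigma .
\end{equation}

\emph{Range passes.} Here $2^{2^T-3}u<f^*-\eta\le\mu u$, so
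\begin{equation}\label{eq:range}
2^T<3+\log\mu\le2\log\mu .
\end{equation}

Part 1. By \eqref{eq:range}, $T$ is squared only when $T<2\log\log\mu$. Hence $T\le\bar T:=4(\log\log\mu)^2$ and $\log T\le4\Lambda$. Since $Z$ and $T$ never decrease, \eqref{eq:acc} shows that in every pass
\[
N\le2\big(8Z(\log T)^\rho\big)^\sigma .
\]
The sum of $N$ over progress and radius passes is thus $\Oc((K\Lambda^\rho)^\sigma)$. The same bound holds for accuracy passes, because each doubles $N$. Each range pass doubles $\log T$, so the sum over range passes is
\[
\Oc\Big((K\Lambda^\rho)^\sigma\sum_{j\ge0}2^{-j\rho\sigma}\Big)=\Oc\big(\rho^{-1}(K\Lambda^\rho)^\sigma\big).
\]
There are $\Oc(\log(2K\Lambda))$ passes in total. The inequality $t\ln K\le2\sqrt K+2t\ln t$, applied with $t=\bar T^2$, bounds the sum of the terms $T^2$ by $\Oc(\sqrt K+(\log\log\mu)^5)$.

Part 2. Now $2^T=N$, so a pass costs $\Oc(N)$. With $\rho=0$, \eqref{eq:acc} and \eqref{eq:range} give
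\begin{equation}\label{eq:ruleB}
N\le2(8Z)^\sigma+4\log\mu .
\end{equation}
Accuracy and range passes double $N$, so they cost $\Oc(K^\sigma+\log\mu)$ in total. The other passes cost $\Oc(K^\sigma+\log\mu\cdot\log(2K))$.

Part 3. By \eqref{eq:range} there is no range pass. The remaining estimates of part 1 hold for all $\rho\in[0,1]$. \qed

\subsection{Proof of Theorem~\ref{thm:qcqp}}
We modify the search. There are no groups. Each level $j$ has its own average $(\by_j,k_j)$, initially $(\bx^0,0)$, and score $p_j=Tk_j/N$. While $W\ge\exp(-2T)$, recompute the median pivot $c$ and perform one joint probe. It uses $\alpha_j=2/(k_j+2)$ and $\bz_j=(1-\alpha_j)\by_j+\alpha_j\hat\bx$ for all $j\ge c$, with
\[
C_i=\{\bx\in\X: v_\ell(\bx,\bz_j,\eta_i)\le0\text{ for all }j\ge c\}.
\]
A serious probe updates all averages with $j\ge c$, using the common point $\Proj_{C_c}(\hat\bx)$. The proof of Proposition~\ref{prop:probe} applies unchanged.

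A null probe multiplies $W$ by at most $1-T/(16N)$. A serious probe multiplies it by at most $(1+\exp(-T/N))/2\le1-T/(4N)$. So there are $\Oc(N)$ probes. At the end, every live level has $k_j>N$, and hence $v(\by_j,\eta_j)\le2MR^2/N^2$.

For a quadratic $\phi$ and $\bz=(1-\alpha)\by+\alpha\bx$,
\[
\phi'(\bz)=(1-\alpha)\phi'(\by)+\alpha\phi'(\bx),\qquad
\phi(\bz)=\phi(\by)+\tfrac12\langle\phi'(\by)+\phi'(\bz),\bz-\by\rangle .
\]
We store values and gradients at all averages. Calls at $\hat\bx$ and at $\Proj_{C_c}(\hat\bx)$ then supply everything a joint probe needs. Thus Theorem~\ref{thm:search} holds for this search without the factor $\log T$. Using it in Algorithm~\ref{alg:outer} with rule B gives \eqref{eq:ruleB} with $\sigma=1/2$, and the count in part 2 above applies. \qed

\section{Proof of Theorem~\ref{thm:lower}}
The notation of this appendix is independent of the previous two. Fix an integer $J\ge2$ and put
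\[
P=2^J,\qquad \kappa=2^{15}J^4,\qquad \beta=3P^2\exp(\kappa P).
\]
Let $h\ge\beta^2$ be a multiple of $1000$, and set
\[
L=3000P^3h^2J,\qquad N=PhJ/1000 .
\]
We build a random instance on which $N$ calls do not suffice for accuracy $P/4$. The values of $J$ and $h$ are chosen in Section~\ref{app:finish}.

\subsection{The random instance}
\paragraph{Nodes.}
The nodes of height $0$, called leaves, are the intervals $[e-1,e)$ for $e\in[P]$. For $i\in[J]$, the nodes of height $i$ are the left halves of the dyadic subintervals of $[0,P)$ of length $2^i$, as in a Fenwick tree \cite{Fen}. Nodes of different heights are distinct even if their intervals coincide. Write $A=[l_A,e_A)$ and $|A|=e_A-l_A$.

Any two nodes are nested or disjoint. An \emph{ancestor} of $A$ is a node of greater height containing $A$. We write $A\preceq E$ if $E$ is $A$ or an ancestor of $A$. Order the $n=2P-1$ nodes by left endpoint, breaking ties by decreasing height, and identify them with $1,\dots,n$. Then $A\preceq E$ implies $E\le A$, and
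\begin{equation}\label{eq:order}
E<B\quad\Longrightarrow\quad E\text{ is an ancestor of }B,\ \text{ or }\ e_E\le l_B .
\end{equation}

Each node of height $i$ is \emph{marked} independently with probability $\pi_i$. We set
\[
\pi_i=\min\Big\{1,\frac4{i+3}\Big\},\qquad t_i=\Big\lceil\frac{J+3}{i+3}\Big\rceil .
\]
Leaves are always marked, $1\le t_i\le J$, and $\pi_i/t_i\le4/J$. We write $\pi_A,t_A$ for the values at the height of $A$. Define
\begin{align*}
\Pend(B)&=\{A<B:\ \text{no marked $E$ satisfies $A\preceq E$ and $e_E\le l_B$}\},\\
\Pend_\infty&=\{A:\ \text{no marked $E$ satisfies $A\preceq E$}\},
\end{align*}
and the integers
\[
\tau_B=2^{n-B}+\sum_{A<B,\ A\notin\Pend(B)}2^{n-A},\qquad \tau^*=\sum_{A\notin\Pend_\infty}2^{n-A}.
\]
The $\tau_B$ are distinct and lie in $[1,2^n)$. Every ancestor of $B$ belongs to $\Pend(B)$. The set $\Pend(B)$ and the numbers $\tau_A$ with $A\le B$ depend only on the marks of nodes ending at or before $l_B$. Moreover,
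\begin{equation}\label{eq:tau}
\tau_B>\tau^*\iff B\in\Pend_\infty .
\end{equation}
Indeed, if $B\notin\Pend_\infty$, every term of $\tau_B$ occurs in $\tau^*$. If $B\in\Pend_\infty$, then by \eqref{eq:order} every marked $E<B$ ends at or before $l_B$. So the binary digits of $\tau_B$ and $\tau^*$ indexed by $A<B$ agree, while the digit indexed by $B$ is $1$ in $\tau_B$ and $0$ in $\tau^*$.

\paragraph{Pieces.}
Node $B$ carries a chain of \emph{pieces} at positions $l_B,\ l_B+\gamma_B,\dots,e_B-\gamma_B$, where $\gamma_B=1/(t_Bh)$. For a piece $k$, let $B_k$ be its node, $\theta_k$ its position, and $\gamma_k=\gamma_{B_k}\in[1/(Jh),1/h]$. There are at most $PhJ(J+1)$ pieces.

The variable is $\bz=(\bx,\br)$. The vector $\bx$ has a separate block of $d_0=400(N+1)LJh$ coordinates for each piece, and $\br=(r_\tau)_{1\le\tau<2^n}$. Let
\[
\X=\{(\bx,\br)\ge0:\ \|\bx\|\le1,\ \|\br\|_1\le1\},
\]
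which has diameter at most $2$. Independently for each piece, draw a uniform index $\iota_k$ from its block and a uniform $U_k\in[0,1]$. Put $s_k=\sqrt{L\gamma_k}/2$ and
\begin{gather*}
\beta_k=3P^2\exp\big(\kappa(\theta_k+\gamma_kU_k)\big)\in[3P^2,\beta],\\
a_k(\br)=2P-\theta_k-\beta_k\sum_{A\in\Pend(B_k)}r_{\tau_A},\qquad
\ell_k(\bz)=a_k(\br)-s_kx_{\iota_k}.
\end{gather*}
The objective and the constraint are
\begin{equation}\label{eq:inst}
f(\bz)=P\sum_\tau(2\beta)^\tau r_\tau,\qquad
g(\bz)=\min_{\bz'}\Big\{\max_k\ell_k(\bz')+\frac L2\|\bz'-\bz\|^2\Big\},
\end{equation}
where $\bz'$ ranges over the whole space. Neither $\X$ nor $f$ is random.

Since $n\beta^2\le2Ph\le s_k^2$, all pieces $k,k'$ satisfy
\begin{equation}\label{eq:inner}
0\le\langle\nabla\ell_k,\nabla\ell_{k'}\rangle\le2s_k^2=L\gamma_k/2 .
\end{equation}
We use the standard properties of the Moreau envelope. The function $g$ is convex with $L$-Lipschitz gradient. If $\bz'$ is the minimizer in \eqref{eq:inst}, then $\nabla g(\bz)=L(\bz-\bz')$ is a convex combination of the gradients of the pieces that are maximal at $\bz'$, which we call \emph{active}. Also, for every $k$,
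\[
\ell_k-\|\nabla\ell_k\|^2/(2L)\le g\le\max_{k'}\ell_{k'} .
\]
In particular, $\|\nabla g(\bz)-\nabla g(\tilde\bz)\|\le\min\{L\|\bz-\tilde\bz\|,2\sqrt{L/h}\}$. Hence $g$ satisfies \eqref{eq:holder} with the constant $M_0=2L^{(1+\rho)/2}h^{(\rho-1)/2}$, and
\begin{equation}\label{eq:K0}
\frac{M_0\,2^{1+\rho}}{P/4}\le10^5\,(PhJ)^{1/\sigma}J^{-\rho}.
\end{equation}

Call a node \emph{exposed} if it has no marked ancestor. Call the instance \emph{regular} if $\sum_{A\text{ exposed}}|A|t_A^2\le80JP$.

\begin{proposition}\label{prop:regular}
The instance is regular with probability at least $0.9$. A regular instance satisfies Slater's condition, has $f^*\le P(2\beta)^{\tau^*}$, and has a multiplier $\lambda^*\le(2\beta)^{2^n}$.
\end{proposition}

\begin{proof}
A uniform point of $[0,P)$ lies in a node of height $j\ge1$ with probability $1/2$, independently over $j$. So the expected total length of the exposed nodes of height $i$ is at most
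\[
P\prod_{j=i+1}^J\Big(1-\frac{\pi_j}2\Big)=P\,\frac{(i+2)(i+3)}{(J+2)(J+3)}\le\frac{4P}{t_i^2}.
\]
The sum defining regularity thus has mean at most $4(J+1)P\le8JP$, and Markov's inequality gives the first claim.

For a regular instance, define $\bar\bz=(\bar\bx,\bar\br)$ as follows. Set $\bar x_{\iota_k}=3P/s_k$ for the pieces of exposed nodes, $\bar r_{\tau_A}=1/P$ for the exposed marked nodes, and all other entries to zero. Exposed marked nodes are pairwise disjoint, so $\|\bar\br\|_1\le1$. Also
\[
\|\bar\bx\|^2=\frac{36P^2h^2}{L}\sum_{A\text{ exposed}}|A|t_A^2\le1 .
\]
If $B_k$ is exposed, then $\ell_k(\bar\bz)\le2P-3P$. Otherwise the highest marked ancestor of $B_k$ is exposed and lies in $\Pend(B_k)$, so $\ell_k(\bar\bz)\le2P-\beta_k/P\le-P$. Hence $g(\bar\bz)\le-P$, and a multiplier exists. By \eqref{eq:tau}, $f^*\le f(\bar\bz)\le P(2\beta)^{\tau^*}$. The bound on $\lambda^*$ follows from $0\le f^*\le f(\bar\bz)-\lambda^*P$.
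\end{proof}

\subsection{A disclosure process}
Fix a method. We may assume that it makes exactly $N$ queries and is defined on all sequences of answers. We run it against the following process.

The state is an integer $p$, initially $0$, and a set of \emph{disclosed} pieces, initially empty. The other pieces are \emph{hidden}. Disclosing $k$ reveals $U_k$ and $\iota_k$. A node is \emph{complete} when all its pieces are disclosed, and its mark is revealed at that moment. A node is \emph{current} if it contains $p$. The \emph{frontier} consists of the first hidden piece of each incomplete current node, so it has at most $J+1$ elements. A query $(\bx,\br)$ is handled in three steps.
\begin{enumerate}
\item \emph{Select} and disclose every frontier piece $k$ for which $a_k(\br)$ is within $1/h$ of the largest such value on the frontier.
\item If this completes any marked nodes, move $p$ to the largest of their right endpoints and disclose all pieces with $\theta_k<p$.
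\item Answer with the value and gradient of the envelope \eqref{eq:inst} formed from the disclosed pieces only.
\end{enumerate}
The process stops if $p=P$. Between queries, every marked current node is incomplete. In particular, the frontier is nonempty while $p<P$.

The marks of all nodes ending at or before $p$ have been revealed. So each disclosed $\ell_k$ is determined by revealed data, and step 1 uses only revealed marks and the variables $U_k$. Consequently, given the seed, all the $U_k$, and the history, the unrevealed marks and indices retain their original independent laws.

Let $\mathcal G$ be the event that, for some query or output $(\bx,\br)$ produced while $p<P$, a piece $k$ hidden at that time has $s_kx_{\iota_k}>\gamma_k/4$. This requires $x_{\iota_k}^2>1/(4LJh)$. By Markov's inequality in each block and $\|\bx\|\le1$,
\begin{equation}\label{eq:guess}
\Pr(\mathcal G)\le(N+1)\cdot4LJh/d_0=0.01 .
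\end{equation}

\begin{proposition}\label{prop:faithful}
Outside $\mathcal G$, every answer of the process equals the answer of the true oracle.
\end{proposition}

\begin{proof}
Consider the state just before a query $\bz=(\bx,\br)$. We first show that for each hidden piece $k'$ outside the frontier there is a frontier piece $k$ with
\begin{equation}\label{eq:block}
a_{k'}(\br)\le a_k(\br)-\gamma_k .
\end{equation}
It suffices to find $k$ with $\theta_{k'}\ge\theta_k+\gamma_k$ and $\Pend(B_k)\subseteq\Pend(B_{k'})$, because then $\beta_{k'}\ge\beta_k$, and $\br\ge0$.

Let $B=B_{k'}$. If $B$ is current, take its frontier piece. Otherwise $l_B>p$. Let $E$ be the highest marked current node with $e_E\le l_B$, which exists because the current leaf qualifies. Take its frontier piece $k$, so that $\theta_k+\gamma_k\le e_E\le\theta_{k'}$. Suppose $A\in\Pend(E)\setminus\Pend(B)$. Then some marked $E'$ has $A\preceq E'$ and $l_E<e_{E'}\le l_B$. Since $E'\le A<E$, \eqref{eq:order} makes $E'$ an ancestor of $E$, contrary to the choice of $E$. This proves \eqref{eq:block}.

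Now let $\bz'=\bz-\nabla g(\bz)/L$. By \eqref{eq:inner}, outside $\mathcal G$ every hidden piece satisfies
\[
a_k(\br)-3\gamma_k/4\le\ell_k(\bz')\le a_k(\br).
\]
An active hidden piece $k'$ therefore has $a_{k'}(\br)>a_k(\br)-\gamma_k$ for all hidden $k$. By \eqref{eq:block} it is on the frontier, and since $\gamma_k\le1/h$, it is selected. So all active pieces are disclosed after step 1. The point $\bz'$ then satisfies the optimality condition for the envelope of the disclosed pieces, which therefore has the same value and gradient at $\bz$ as $g$.
\end{proof}

\subsection{The process advances slowly}
\begin{proposition}\label{prop:slow}
The probability that $p$ reaches $P$ within $N$ queries is at most $0.064$.
\end{proposition}

\begin{proof}
Call the selection of a piece $k$ of node $A$ \emph{far} if $e_A-\theta_k\le(e_A-p)/4$, where $p$ is taken before the query. Let $F$ be the number of far selections, and $p_N$ the final value of $p$.

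\emph{Step 1: progress requires far selections.} If the last piece of $A$ is selected at some query, let $\xi_A=e_A-p$ with $p$ taken before that query. Otherwise let $\xi_A=0$. Then $p_N\le\sum_A\xi_A\mathbf 1\{A\text{ marked}\}$. The mark of $A$ is still unrevealed when that selection is made, so $\mathbb E\,p_N\le\sum_A\pi_A\mathbb E\,\xi_A$.

If $\xi_A>0$, the last $\xi_A/(4\gamma_A)$ pieces of $A$ lie beyond $p$ until $A$ is complete. They were therefore all selected, and since $p$ never decreases, these selections were far. As $4\pi_A\gamma_A\le16/(Jh)$,
\begin{equation}\label{eq:far}
\mathbb E\,p_N\le\frac{16}{Jh}\,\mathbb E\,F .
\end{equation}

\emph{Step 2: simultaneous far selections are ties.} Call a selected piece $k$ \emph{tied} if a piece $k'$ with $\theta_{k'}\ge\theta_k+1/2$ is selected at the same query. Suppose $k,k'$ are far selections at one query, in nodes $A,A'$ of heights $1\le i<i'$. Both nodes contain $p$, so $A\subset A'$. Now $e_A$ is an odd multiple of $|A|$ and $e_{A'}$ is an even multiple of $|A|$. Hence $e_{A'}-e_A\ge|A|\ge e_A-p$, and
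\[
\theta_{k'}\ge e_{A'}-\frac{e_{A'}-p}4\ge e_{A'}-\frac{e_{A'}-e_A}2\ge e_A+\frac12 .
\]
So $k$ is tied. At each query, all far selections are thus tied, except possibly the one in the leaf and the one in the highest node.

\emph{Step 3: ties are rare.} At most $N$ pieces are on the frontier for more than $J+1$ queries. We bound the probability that a fixed piece $k$ is tied at one of its first $J+1$ queries on the frontier.

Condition on all randomness except $U_k$. Consider the modified process that ignores $k$ in step 1. Stop it when $k$ is disclosed in step 2, or when a query finds $k$ alone on the frontier. This process does not depend on $U_k$. A piece that is not selected does not attain the maximum in step 1, so ignoring it changes nothing. The two processes therefore have the same queries and frontiers up to and including the query at which $k$ is disclosed.

It follows that there are at most $J(J+1)$ pairs $(\br,k')$ through which such a tie can occur, and they do not depend on $U_k$. For one pair, a tie requires $|a_k(\br)-a_{k'}(\br)|\le1/h$, that is,
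\[
\Big|\beta_k\sum_{A\in\Pend(B_k)}r_{\tau_A}-\zeta\Big|\le\frac1h,\qquad
\zeta:=2P-\theta_k-a_{k'}(\br)\ge\theta_{k'}-\theta_k\ge\frac12 .
\]
This is impossible if the sum vanishes. Otherwise it confines $\ln\beta_k$ to an interval of length at most $\ln\frac{1/2+1/h}{1/2-1/h}\le8/h$. But $\ln\beta_k$ is uniform on an interval of length $\kappa\gamma_k\ge\kappa/(Jh)$, so the probability is at most $8J/\kappa$. Summing over pairs and pieces, the expected number of these ties is at most
\[
PhJ(J+1)\cdot J(J+1)\cdot\frac{8J}{\kappa}\le\frac{32PhJ^5}{\kappa}\le N .
\]

Steps 2 and 3 give $\mathbb E\,F\le2N+N+N$. By \eqref{eq:far}, $\mathbb E\,p_N\le64N/(Jh)=0.064P$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Completion of the proof}\label{app:finish}
Suppose the instance is regular, $\mathcal G$ does not occur, and $p_N<P$. By Proposition~\ref{prop:faithful}, the output $\bz=(\bx,\br)$ is the same as against the true oracle. We show that it is not $(P/4)$-optimal.

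Let $E$ be the highest marked current node, and $k$ its frontier piece. Then $\Pend(E)\subseteq\Pend_\infty$. Indeed, if $A\in\Pend(E)$ and $A\preceq E'$ with $E'$ marked, then $E'<E$ and $e_{E'}>l_E$, so $E'$ would be a marked ancestor of $E$ by \eqref{eq:order}.

If $f(\bz)\le f^*+P/4$, then $f(\bz)\le2P(2\beta)^{\tau^*}$, and so $\sum_{\tau>\tau^*}r_\tau\le1/\beta$. By \eqref{eq:tau}, $a_k(\br)\ge P-1$. Using \eqref{eq:inner} and the failure of $\mathcal G$,
\[
g(\bz)\ge\ell_k(\bz)-\frac{\|\nabla\ell_k\|^2}{2L}\ge P-1-\frac{\gamma_k}2>\frac P4 .
\]

By \eqref{eq:guess} and Propositions~\ref{prop:regular} and~\ref{prop:slow}, the success probability conditional on regularity is at most $0.074/0.9<1/10$. Some fixed regular instance therefore has success probability below $1/10$.

It remains to choose the parameters. Let $J=\lfloor\Lambda/2\rfloor$, so that $P^2\le\log\log\mu\le\log K$. Let $h$ be the largest multiple of $1000$ with
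\[
PhJ\le(10^{-5}KJ^\rho)^\sigma .
\]
The right-hand side is at least $10^{-10}2^{P^2/2}$, whereas $\log\beta=\Oc(J^4P)=o(P^2)$. So if $\mu_0$ is a large enough absolute constant, then $J\ge2$, $h\ge\beta^2$, and
\[
N\ge\frac{(10^{-5}KJ^\rho)^\sigma}{2000}\ge c_0(K\Lambda^\rho)^\sigma .
\]
Both $\lambda^*+16$ and $2\|f'\|/(P/4)$ are at most $16(2\beta)^{2^n}$. The double logarithm of this number is $2P+\Oc(J)$, which is at most $P^2$ for large $J$. So both are at most $\mu$.

Finally, rescale the variable so that the diameter is $D$, and multiply $f$ and $g$ by a common factor so that the accuracy $P/4$ becomes $\eps$. This preserves the multipliers and the ratios just bounded. By \eqref{eq:K0} and the choice of $h$, the rescaled constraint satisfies \eqref{eq:holder} with a constant at most $M$. \qed

\end{document}
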